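# Boundary regularity of hyperelastic energy minimizers and existence of optimal pressure-type controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

**AMS MSC 2020:** 49J20, 49N60, 74B20, 74M15

We study optimal control of a three-dimensional hyperelastic body by a pressure that acts normal to the deformed boundary. The material is polyconvex with growth of compressible Mooney–Rivlin type, and interpenetration is excluded. The unclamped boundary is piecewise $C^2$ and satisfies a collar condition. Loads and strains need not be small. We show that energy minimizers have an $H^1$ trace on the unclamped boundary, and that $\operatorname{cof}(\nabla y)n$ is square integrable and almost everywhere nonzero there. Along such states, normality of the traction is preserved under weak $L^2$ convergence. This yields optimal pressure controls among energetically stable states, provided that the Tikhonov term measures the traction. We also obtain optimal implants of prescribed compressive strength in a given design region. Equilibrium is understood in terms of the Cauchy stress.

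**Keywords:** polyconvex elasticity, follower loads, boundary regularity, optimal control, implant design

## 1 Introduction

This work is concerned with existence of solutions for optimal control problems in finite strain elasticity, where the control is a pressure on the deformed boundary. Such problems describe the design of facial implants. They are the main application of the composite step method of Lubkoll, Schiela and Weiser [15, Sec. 8.2].

Consider a body $\Omega\subset\mathbb R^3$ with stored energy $W$ and outer normal $n$. Its boundary consists of a control part $\Gamma_c$, a traction free observation part $\Gamma_o$, and a clamped part $\Gamma_d$. The deformation $y$ and the scalar pressure $u$ are coupled by

$$\int_\Omega W'(\nabla y):\nabla v\,dx=\int_{\Gamma_c}u\,\operatorname{cof}(\nabla y)n\cdot v\,dA\qquad\text{for } v=0\text{ on }\Gamma_d. \tag{1}$$

The aim is to bring $y$ close to a given $y_{\rm ref}$ on $\Gamma_o$.

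An existence theory meets three difficulties. First, the load in (1) has in general no potential. Second, the energy space only provides an $H^{1/2}$ trace, so the deformed boundary need not have a normal. Third, even if the normal exists, it converges only weakly along a minimizing sequence, and so does the traction. It is then not clear why the two should be parallel in the limit. In [14], equation (1) is derived from a contact problem under regularity assumptions, and existence is proved for a simplified model with dead loads.

The purpose of this paper is to prove existence with the pressure-type condition retained. We consider polyconvex materials with Mooney–Rivlin growth, on a class of domains that contains the model geometry of [15]. States are almost everywhere injective and *stable*, i.e., they minimize the potential energy when their load is frozen (Section 2). In this setting we show:

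i) Every stable state has an $H^1$ trace on $\Gamma_c\cup\Gamma_o$. The vector $\operatorname{cof}(\nabla y)n$ belongs to $L^2$ and is nonzero almost everywhere (Theorem 3.2).

ii) The product of the traction with the tangential derivatives of $y$ is weakly continuous along stable states with bounded loads (Theorem 5.1). Thus, weak limits of pressure loads are pressure loads.

iii) For $\alpha>0$ the functional
$$J(y,u)=\frac12\|y-y_{\rm ref}\|^2_{L^2(\Gamma_o)}+\frac\alpha2\|u\operatorname{cof}(\nabla y)n\|^2_{L^2(\Gamma_c)} \tag{2}$$
attains its minimum over the stable pressure states (Theorem 6.2).

iv) Among all measurable implants of given compressive strength in a compact design region away from $\Gamma_d$, there is an optimal one. Its contact force is a bounded pressure (Theorem 6.5).

The first two results rest on variations of the independent variable. Removing a thin boundary layer yields i). Sliding along the boundary turns the product in ii) into a volume integral, which converges.

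Three restrictions should be noted. The Tikhonov term in (2) measures force per reference area, whereas [15] uses $\|u\|^2_{L^2}$. We treat the latter only on compact control sets with a bound on the traction. Next, (1) is obtained for test functions $v=\varphi\circ y$, as is usual for polyconvex minimizers [2]. Finally, we optimize over pairs $(y,u)$ and do not claim that every $u$ has a state.

Let us comment on related work. Existence of minimizers is due to Ball [1], and the injectivity constraint to Ciarlet and Nečas [5], cf. also [10]. Optimal control by dead loads is analyzed in [14, 18], and control by inner pressure and fiber tension is studied in [11]. Pressures that are given as functions of the deformed position are known to be conservative, cf. [16]. Contact forces for polyconvex minimizers are constructed as measures in [19], and self-contact forces are obtained in [17] for second gradient materials.

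Inner and outer variations are taken from [2]. For the correction of Dirichlet data by composition, and for the passage from convergence of energies to convergence of stresses, see [8]. Result i) is a nonlinear counterpart of the Rellich estimates for Neumann and mixed problems [12, 3]. Related variations yield uniqueness on star-shaped domains [13, 21]. To our knowledge, i) and ii) have not been shown before for polyconvex minimizers.

## 2 Deformations, loads and stable states

**Geometry.** Let $\Omega$ be a bounded Lipschitz domain. Let $\Gamma_c,\Gamma_o\subset\partial\Omega$ be relatively open with disjoint closures, and set $\Gamma:=\Gamma_c\cup\Gamma_o$. The closed set $\Gamma_d:=\partial\Omega\setminus\Gamma$ is assumed to have positive area. We write $\|\cdot\|_\Gamma$ for the norm of $L^2(\Gamma)$ and assume throughout:

**(G1)** Outside a closed set of area zero, $\Gamma$ is of class $C^2$.

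**(G2)** There is a field $\zeta\in C_c^\infty(\mathbb R^3;\mathbb R^3)$ whose flow satisfies $\Phi_s(\Omega)\subset\Omega$ and $\Phi_s(\Gamma_d)\subset\Gamma_d$ for $s\ge0$. For some $s_0>0$, the map $X(x,\sigma):=\Phi_\sigma(x)$ is bi-Lipschitz from $\Gamma\times\,]0,s_0[$ onto an open subset of $\Omega$.

As an example, consider a layer $\{x'\in\omega,\ h_0(x')<x_3<h_1(x')\}$ over a Lipschitz domain $\omega$, clamped on its lateral wall. Here $h_0<h_1$ are Lipschitz and piecewise $C^2$ on $\overline\omega$. We can take a vertical field $\zeta$, equal to $e_3$ near the bottom and to $-e_3$ near the top. The box used in [15] is of this form.

**Material.** The function $W$ is $C^1$ on $\{\det F>0\}$ and equals $+\infty$ elsewhere. We assume throughout:

**(W1)** $W(F)=a|F|^2+\hat W(F,\operatorname{cof}F,\det F)$, with $a>0$ and $\hat W$ convex and lower semicontinuous.

**(W2)** $1+|F|^2+|\operatorname{cof}F|^2+(\det F)^2\le CW(F)$, and $\inf\{W(F):\det F<\delta\}\to\infty$ as $\delta\to0$.

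**(W3)** $|F^TW'(F)|+|W'(F)F^T|\le CW(F)$.

After addition of a constant, these conditions hold for the compressible Mooney–Rivlin law

$$W(F)=a|F|^2+b|\operatorname{cof}F|^2+c(\det F)^2-e\log\det F,\qquad a,b,c,e>0. \tag{3}$$

By (W3) and Gronwall's lemma (cf. [2]), we have for $A,B$ close to the unit matrix

$$|W(AFB)-W(F)|\le C\,(|A-\mathrm{Id}|+|B-\mathrm{Id}|)\,W(F). \tag{4}$$

**Deformations.** Set $I(y):=\int_\Omega W(\nabla y)\,dx$. Let $\mathcal A$ consist of all $y\in H^1(\Omega;\mathbb R^3)$ with $y=\mathrm{id}$ on $\Gamma_d$, $I(y)<\infty$, and

$$\int_\Omega\phi(y)\det\nabla y\,dx\le\int_{\mathbb R^3}\phi\qquad\text{for all }0\le\phi\in C_c(\mathbb R^3). \tag{5}$$

This inequality extends to nonnegative Borel functions, so preimages of null sets are null sets. By the area formula [10], (5) means that $y$ is injective on a set of full measure on which it is approximately differentiable. We denote the image of this set by $y(\Omega)$. Condition (5) is preserved if $y$ is composed with an orientation preserving $C^1$ diffeomorphism of $\mathbb R^3$ from the left, or with such an embedding $\Omega\to\Omega$ from the right.

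**Loads.** Fix a compact set $D\subset\mathbb R^3\setminus\Gamma_d$. A *load* is a pair $(p,g)$ of a spatial pressure field $p\in L^\infty(\mathbb R^3)$ that vanishes outside $D$, and a dead load $g\in L^2(\Gamma;\mathbb R^3)$.

A fixed function $\theta\in C^\infty(\mathbb R^3;[0,1])$ selects the part of $\Gamma$ on which $p$ acts. Either $\theta\equiv1$, or $\theta=1$ near $\overline{\Gamma_c}$ and $\theta=0$ near $\overline{\Gamma_o}$. Let $P:=\nabla\Delta^{-1}p$ be the gradient of the Newtonian potential, so that $\operatorname{div}P=p$. It is bounded and continuous, and Lipschitz at positive distance from $D$, with constants proportional to $\|p\|_\infty$. We define

$$V_p(y):=\int_\Omega\theta\,p(y)\det\nabla y+P(y)\cdot\operatorname{cof}(\nabla y)\nabla\theta\,dx,$$

$$E_{p,g}(y):=I(y)-V_p(y)-\int_\Gamma g\cdot y\,dA.$$

For smooth data, the first variation of $V_p$ in direction $v$ is $\int_\Gamma\theta\,p(y)\operatorname{cof}(\nabla y)n\cdot v\,dA$.

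**Lemma 2.1.** *Let $y_k\in\mathcal A$ with $I(y_k)$ bounded, and let $p_k\overset{*}{\rightharpoonup}p$ in $L^\infty(D)$. Then, for a subsequence, $y_k\rightharpoonup y\in\mathcal A$ in $H^1$, $I(y)\le\liminf I(y_k)$, and $V_{p_k}(y_k)\to V_p(y)$. If in addition $I(y_k)\to I(y)$, then $y_k\to y$ in $H^1$ and $W(\nabla y_k)\to W(\nabla y)$ in $L^1$.*

*Proof.* By (W2), $\nabla y_k$, $\operatorname{cof}\nabla y_k$ and $\det\nabla y_k$ are bounded in $L^2$. By weak continuity of minors [1], [4, Thm. 7.6-1], a subsequence of them converges weakly to the corresponding minors of a map $y$, and $y_k\to y$ almost everywhere. So (5) passes to the limit, and the integrals of both terms in (W1) are lower semicontinuous.

Since $P_k\to P$ uniformly, the second term of $V_{p_k}(y_k)$ converges. The first equals $\int p_k\theta_k$, where $\theta_k:=\theta\circ y_k^{-1}$ on $y_k(\Omega)$ and $\theta_k:=0$ elsewhere. Define $\theta_\infty$ in the same way from $y$. For $\phi\in C_c(\mathbb R^3)$ and $j=1,2$ we have

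$$\int_{\mathbb R^3}\phi\,\theta_k^j=\int_\Omega\theta^j\phi(y_k)\det\nabla y_k\,dx\to\int_{\mathbb R^3}\phi\,\theta_\infty^j .$$

Hence $\theta_k\to\theta_\infty$ in $L^2_{\rm loc}$, and the first term converges as well.

If the energies converge, then so do the integrals of both terms in (W1). Thus $\nabla y_k\to\nabla y$ in $L^2$. The functions $W(\nabla y_k)\ge0$ then converge in measure and have convergent integrals, so they converge in $L^1$. □

By (W2) we have $|V_p|\le\frac12I+C$. Since the trace map into $L^2(\Gamma)$ is compact, Lemma 2.1 shows that $E_{p,g}$ has a minimizer in $\mathcal A$ for every load. We also admit states that become minimizers only when the boundary is held by a spring. To this end we fix a number $\kappa\ge0$, which may be zero.

**Definition 2.2.** We call $y\in\mathcal A$ *stable* for the load $(p,g)$ if

$$E_{p,g}(y)\le E_{p,g}(z)+\kappa\min\{1,\|z-y\|_\Gamma^2\}\qquad\forall z\in\mathcal A. \tag{6}$$

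From now on, constants $C$ may depend on the fixed data and on an upper bound for $\|p\|_\infty+\|g\|_\Gamma$. Inserting $z=\mathrm{id}$ into (6) gives $I(y)\le C$ for every stable state.

## 3 Regularity at the boundary

In this section we show that stable states are more regular on $\Gamma$ than the trace theorem predicts.

### 3.1 The energy of a boundary layer

Let $L_s:=X(\Gamma\times\,]0,s[)$. We construct a competitor by discarding this layer and stretching the rest of the reference configuration over $\Omega$. Stretching costs energy of order $s$, so the layer cannot contain more than that.

**Lemma 3.1.** *If $y$ is stable, then for all sufficiently small $s>0$*

$$\int_{L_s}W(\nabla y)\,dx\le Cs. \tag{7}$$

*Proof.* Set $R_s:=\Omega\setminus\Phi_s(\Omega)$ and $m(s):=\int_{R_s}W(\nabla y)\,dx$. Since $\det\nabla\Phi_s=1+O(s)$, we have $|R_s|\le Cs$. Moreover $L_s\subset R_s$. Indeed, $\Phi_\sigma(x)\in\Phi_s(\Omega)$ with $\sigma<s$ implies $x\in\Phi_{s-\sigma}(\Omega)\subset\Omega$, which is impossible for $x\in\Gamma$.

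Choose $\beta\in C_c^\infty(\mathbb R^3\setminus D)$ with $\beta=1$ near $\Gamma_d$, and define

$$\Theta_s:=\mathrm{id}+\beta\,(\Phi_{-s}-\mathrm{id}),\qquad z_s:=\Theta_s\circ y\circ\Phi_s .$$

For small $s$, $\Theta_s$ is a diffeomorphism of $\mathbb R^3$ that equals the identity outside $\operatorname{supp}\beta$. Hence $p\circ\Theta_s=p$ and $|P\circ\Theta_s-P|\le Cs$. For $x\in\Gamma_d$ we have $\Phi_s(x)\in\Gamma_d$, and thus $z_s(x)=x$. Together with (4) this shows $z_s\in\mathcal A$.

Denote the integrand of $I(z)-V_p(z)$ by $f[z]$. By (W2),

$$\tfrac12W(\nabla z)-C\le f[z],\qquad |f[z]|\le CW(\nabla z).$$

With $x':=\Phi_s(x)$ we have $\nabla z_s(x)=A\nabla y(x')B$, where $|A-\mathrm{Id}|+|B-\mathrm{Id}|+|x-x'|\le Cs$. Cofactor and determinant are multiplicative, so (4) and (W2) yield

$$|f[z_s](x)-f[y](x')|\le Cs\,W(\nabla y(x')).$$

We integrate, substitute $x'$ for $x$, and use $I(y)\le C$:

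$$\int_\Omega f[z_s]\,dx\le\int_{\Phi_s(\Omega)}f[y]\,dx+Cs\le\int_\Omega f[y]\,dx-\tfrac12m(s)+Cs .$$

Integration along the flow lines gives

$$\|y\circ\Phi_s-y\|_\Gamma^2\le Cs\int_{L_s}|\nabla y|^2dx. \tag{8}$$

Hence $\|z_s-y\|_\Gamma\le Cs+C\sqrt{s\,m(s)}$. Inserting $z_s$ into (6), and using $\min\{1,r^2\}\le r$, we arrive at

$$\tfrac12m(s)\le Cs+C\sqrt{s\,m(s)}.$$

Young's inequality now shows $m(s)\le Cs$. □

### 3.2 The deformed normal

For $v\in H^1(\Gamma;\mathbb R^3)$ let $\nabla_\tau v$ be the tangential derivative, and set

$$\nu(v):=\partial_{\tau_1}v\times\partial_{\tau_2}v,$$

where $\tau_1,\tau_2$ are orthonormal tangent vectors with $\tau_1\times\tau_2=n$. For smooth $y$ we have $\nu(y)=\operatorname{cof}(\nabla y)n$.

In an oriented chart, $\nu(v)\,dA=\partial_1v\times\partial_2v\,d\xi$. With $d:=v-w$ and $\mu:=(v+w)/2$ one has, in the sense of distributions,

$$\partial_1v\times\partial_2v-\partial_1w\times\partial_2w=\partial_1(d\times\partial_2\mu)-\partial_2(d\times\partial_1\mu).$$

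For Lipschitz functions $\psi$ with compact support in a chart this implies

$$\Big|\int_\Gamma(\nu(v)-\nu(w))\,\psi\,dA\Big|\le C_\psi\|v-w\|_\Gamma\big(\|\nabla_\tau v\|_\Gamma+\|\nabla_\tau w\|_\Gamma\big). \tag{9}$$

**Theorem 3.2.** *Under the assumptions of Section 2, let $y$ be stable for a load $(p,g)$. Then:*

i) *The trace of $y$ belongs to $H^1(\Gamma;\mathbb R^3)$, and $\|\nabla_\tau y\|_\Gamma+\|\nu(y)\|_\Gamma\le C$.*

ii) *The field $\nu(y)$ is the normal trace of $\operatorname{cof}\nabla y$, i.e.,*
$$\int_\Omega\operatorname{cof}(\nabla y)\nabla w\,dx=\int_\Gamma w\,\nu(y)\,dA\qquad\forall w\in H^1(\Omega),\ w=0\text{ on }\Gamma_d. \tag{10}$$

iii) *$\nu(y)\ne0$ almost everywhere on $\Gamma$.*

*Proof.* i) The slices $y_\sigma:=y\circ\Phi_\sigma|_\Gamma$ belong to $H^1(\Gamma)$ for almost all $\sigma$. By the chain rule,

$$|\nabla_\tau y_\sigma|\le C|\nabla y|\circ\Phi_\sigma,\qquad|\nu(y_\sigma)|\le C|\operatorname{cof}\nabla y|\circ\Phi_\sigma.$$

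Thus (7), (8) and (W2) give

$$\frac1s\int_0^s\|\nabla_\tau y_\sigma\|_\Gamma^2+\|\nu(y_\sigma)\|_\Gamma^2\,d\sigma\le C,\qquad\|y_\sigma-y\|_\Gamma\le C\sigma. \tag{11}$$

The averages $\frac1s\int_0^sy_\sigma\,d\sigma$ are bounded in $H^1(\Gamma)$ and converge to $y$ in $L^2(\Gamma)$. Hence $\|\nabla_\tau y\|_\Gamma\le C$. The averages $\bar\nu_s:=\frac1s\int_0^s\nu(y_\sigma)\,d\sigma$ are bounded in $L^2(\Gamma)$. By (9) and (11) they converge to $\nu(y)$ as distributions. So $\bar\nu_s\rightharpoonup\nu(y)$ in $L^2(\Gamma)$, and $\|\nu(y)\|_\Gamma\le C$.

ii) Define $\rho_s(X(x,\sigma)):=1-\sigma/s$ on $L_s$, and $\rho_s:=0$ elsewhere in $\Omega$. The lateral boundary of $L_s$ lies in $\Gamma_d$, because $\overline\Gamma\setminus\Gamma\subset\Gamma_d$ and the flow maps $\Gamma_d$ into itself. Therefore $\rho_s$ is Lipschitz on $\Omega$, and $\rho_sw-w\in H_0^1(\Omega)$.

The rows of $\operatorname{cof}\nabla y$ are divergence free and belong to $L^2$. So we may replace $w$ by $\rho_sw$ on the left of (10). In oriented charts we have $\nabla\rho_s\,dx=s^{-1}\partial_1X\times\partial_2X\,d\xi\,d\sigma$ on $L_s$. It follows that

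$$\int_\Omega\operatorname{cof}(\nabla y)\nabla w\,dx=\int_{L_s}\rho_s\operatorname{cof}(\nabla y)\nabla w\,dx+\frac1s\int_0^s\!\!\int_\Gamma(w\circ\Phi_\sigma)\,\nu(y_\sigma)\,dA\,d\sigma .$$

As $s\to0$, the first term tends to zero. In the second we may replace $w\circ\Phi_\sigma$ by $w$, due to (11) and $\|w\circ\Phi_\sigma-w\|_\Gamma\to0$. Now $\bar\nu_s\rightharpoonup\nu(y)$ yields (10).

iii) Assume that $\nu(y)=0$ on a set of positive area. We work in a chart and identify a piece of $\Gamma$ with a bounded subset of $\mathbb R^2$. A Sobolev function agrees, together with its gradient, with a $C^1$ function outside a set of arbitrarily small measure [7, Sec. 6.6]. Hence there are a compact set $N$ with $|N|>0$ and a map $h\in C^1(\mathbb R^2;\mathbb R^3)$ such that

$$y=h\quad\text{and}\quad\operatorname{rank}\nabla h\le1\qquad\text{on }N.$$

Let $T_r\subset\mathbb R^3$ be the closed $r$-neighborhood of $h(N)$. We claim that

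$$|T_r|=o(r)\qquad\text{as }r\to0. \tag{12}$$

Fix $R\ge1$, and cover $N$ by at most $C(Rr)^{-2}$ squares of side $Rr$ that meet $N$. For small $r$, uniform continuity of $\nabla h$ shows that the image of each square lies within distance $r$ of a segment of length at most $CRr$. Each square thus contributes at most $CRr^3$ to $|T_r|$. So $|T_r|\le Cr/R$ with $C$ independent of $R$, which proves (12).

Next we show that the layer above $N$ does not fit into such a neighborhood. For $M\ge1$ set

$$G_s:=\{(x,\sigma)\in N\times\,]0,s[\ :\ |y_\sigma(x)-y(x)|\le Ms,\ \ \det\nabla y(\Phi_\sigma(x))\ge1/M\}.$$

By (11) and Chebyshev's inequality, the first condition fails on a set of measure at most $Cs/M^2$. By (7), the second fails on a set of measure at most $Cs/\inf\{W(F):\det F<1/M\}$. In view of (W2) we can fix $M$ such that $|G_s|\ge|N|s/2$ for all small $s$. Since $y$ maps $X(G_s)$ into $T_{Ms}$, condition (5) gives

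$$\frac{|N|\,s}{2M}\le C\int_{X(G_s)}\det\nabla y\,dx\le C|T_{Ms}|.$$

This contradicts (12). □

**Remark 3.3.** For $\varphi\in C_c^\infty(\mathbb R^3\setminus\Gamma_d;\mathbb R^3)$, insert $w=\varphi_i(y)$ into the $i$-th component of (10) and sum over $i$. This yields $\int_{y(\Omega)}\operatorname{div}\varphi=\int_\Gamma\varphi(y)\cdot\nu(y)\,dA$. So the deformed body has finite perimeter in $\mathbb R^3\setminus\Gamma_d$.

**Remark 3.4.** Stability entered only through the bound on $I(y)$ and the comparison with $z_s$. If $y$ avoids a measurable set $K\subset D$ almost everywhere, then so does $z_s$. Hence Theorem 3.2 also holds for minimizers of $I$ subject to an arbitrary rigid obstacle $K\subset D$, with $C$ depending on $I(y)$.

## 4 Equilibrium conditions

Now that the deformed normal is available, we can identify the boundary terms in the two standard forms of the equilibrium equations.

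### 4.1 Outer variations

For a point $\eta\in\mathbb R^3$, let $p_*(\eta)$ and $p^*(\eta)$ be the limits of the essential infimum and supremum of $p$ over $B_r(\eta)$ as $r\to0$. For continuous $p$ both equal $p(\eta)$.

**Proposition 4.1.** *Let $y$ be stable for $(p,g)$. Then there is $q\in L^\infty(\Gamma)$ with $p_*(y)\le q\le p^*(y)$ such that*

$$\int_\Omega W'(\nabla y)\nabla y^T:\nabla\varphi(y)\,dx=\int_\Gamma\big(\theta q\,\nu(y)+g\big)\cdot\varphi(y)\,dA \tag{13}$$

*for all $\varphi\in C_c^\infty(\mathbb R^3;\mathbb R^3)$ that vanish on $\Gamma_d$.*

*Proof.* Let $\Psi_\varepsilon$ be the flow of $\varphi$, so that $\Psi_\varepsilon\circ y\in\mathcal A$. Set $\psi_\varphi:=\theta\,\varphi(y)\cdot\nu(y)\in L^2(\Gamma)$.

First we compute the change of $V_p$ for an arbitrary $p\in C_c^\infty(\mathbb R^3)$. For bounded smooth fields $Q$ with bounded derivatives define

$$\mathcal V[Q]:=\int_\Omega\theta\,(\operatorname{div}Q)(y)\det\nabla y+Q(y)\cdot\operatorname{cof}(\nabla y)\nabla\theta\,dx=\int_\Omega\operatorname{cof}\nabla y:\nabla(\theta Q(y))\,dx.$$

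Then $V_p(\Psi_\varepsilon\circ y)=\mathcal V[P_\varepsilon]$, where $P_\varepsilon:=(\operatorname{cof}\nabla\Psi_\varepsilon)^TP\circ\Psi_\varepsilon$ is the Piola transform of $P$. It satisfies

$$\operatorname{div}P_\varepsilon=p_\varepsilon:=(p\circ\Psi_\varepsilon)\det\nabla\Psi_\varepsilon,\qquad\partial_\varepsilon P_\varepsilon=p_\varepsilon\varphi+\operatorname{curl}(P_\varepsilon\times\varphi),$$

the second identity being Cartan's formula. By (10) we have $\mathcal V[p_\varepsilon\varphi]=\int_\Gamma p_\varepsilon(y)\psi_\varphi\,dA$. With $H:=P_\varepsilon\times\varphi$ we further get

$$\mathcal V[\operatorname{curl}H]=\sum_i\int_\Omega\nabla(H_i(y))\cdot(\nabla y_i\times\nabla\theta)\,dx=0 .$$

Here we used that $\nabla y_i\times\nabla\theta\in L^2$ is divergence free and vanishes near $\overline\Gamma$, while $H_i(y)\in H^1$ vanishes on $\Gamma_d$. Hence

$$V_p(\Psi_\varepsilon\circ y)-V_p(y)=\int_0^\varepsilon\!\!\int_\Gamma p_\sigma(y)\,\psi_\varphi\,dA\,d\sigma. \tag{14}$$

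For the given $p\in L^\infty$ we apply (14) to mollifications of radius $\delta<\varepsilon$. The left hand side converges as $\delta\to0$, because preimages of null sets are null sets. On the right, $p_\sigma(\eta)$ lies, up to $O(\varepsilon)$, between the essential infimum and supremum of $p$ over $B_{C\varepsilon}(\eta)$. Dominated convergence yields

$$\liminf_{\varepsilon\downarrow0}\frac{V_p(\Psi_\varepsilon\circ y)-V_p(y)}{\varepsilon}\ge\min_{q\in\mathcal K}\int_\Gamma q\,\psi_\varphi\,dA,$$

where $\mathcal K:=\{q\in L^\infty(\Gamma):p_*(y)\le q\le p^*(y)\}$.

By (4) we may differentiate $I(\Psi_\varepsilon\circ y)$ at $\varepsilon=0$ under the integral. The spring term in (6) is $O(\varepsilon^2)$. Thus

$$\ell(\varphi):=\int_\Omega W'(\nabla y)\nabla y^T:\nabla\varphi(y)\,dx-\int_\Gamma g\cdot\varphi(y)\,dA\ge\min_{q\in\mathcal K}\int_\Gamma q\,\psi_\varphi\,dA .$$

Since $\mathcal K$ is convex and weak-$*$ compact, the functionals $\varphi\mapsto\int_\Gamma q\psi_\varphi\,dA$ with $q\in\mathcal K$ form a convex set that is compact under pointwise convergence. By the last inequality, no $\varphi$ strictly separates $\ell$ from this set. So $\ell$ belongs to it by the Hahn–Banach theorem. □

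### 4.2 Inner variations

Consider the energy-momentum tensor

$$\Sigma(F):=F^TW'(F)-W(F)\,\mathrm{Id},$$

which satisfies $|\Sigma|\le CW$ by (W3). Let $B$ be a ball on which $\theta$ is constant, such that $B\cap\partial\Omega$ is a $C^2$ piece of $\Gamma$. We call $\xi\in C_c^1(B;\mathbb R^3)$ a *sliding field* if $\xi\cdot n=0$ on $\Gamma$.

**Proposition 4.2.** *If $y$ is stable for $(p,g)$, then every sliding field satisfies*

$$\int_\Omega\Sigma(\nabla y):\nabla\xi\,dx=\int_\Gamma g\cdot(\nabla_\tau y)\xi\,dA. \tag{15}$$

*Proof.* The flow $\Psi_\varepsilon$ of $\xi$ maps $B\cap\Omega$ onto itself. So $z_\varepsilon:=y\circ\Psi_\varepsilon\in\mathcal A$ for both signs of $\varepsilon$. A change of variables shows $V_p(z_\varepsilon)=V_p(y)$ and

$$I(z_\varepsilon)=\int_\Omega W\big(\nabla y\,(\nabla\Psi_{-\varepsilon})^{-1}\big)\det\nabla\Psi_{-\varepsilon}\,dx .$$

By (4) and dominated convergence, the derivative of this expression at $\varepsilon=0$ is the left hand side of (15). By Theorem 3.2 i), $(z_\varepsilon-y)/\varepsilon\to(\nabla_\tau y)\xi$ in $L^2(\Gamma)$. In particular, the spring term is $O(\varepsilon^2)$. Now (6) implies (15). □

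## 5 Weak limits of stable states

Along a sequence of stable states with bounded loads, the two factors $g$ and $\nabla_\tau y$ in (15) are merely bounded in $L^2(\Gamma)$. No derivative of $g$ is controlled, so the div-curl lemma does not apply. The left hand side of (15), however, is controlled by the energy.

**Theorem 5.1.** *Under the assumptions of Section 2, let $y_k$ be stable for $(p_k,g_k)$, where $p_k\overset{*}{\rightharpoonup}p$ in $L^\infty$ and $g_k\rightharpoonup g$ in $L^2(\Gamma)$. Then a subsequence converges strongly in $H^1(\Omega)$ to a state $y$ that is stable for $(p,g)$. Along this subsequence, $\nu(y_k)\rightharpoonup\nu(y)$ in $L^2(\Gamma)$, and*

$$\int_\Gamma g_k\cdot(\nabla_\tau y_k)\xi\,dA\to\int_\Gamma g\cdot(\nabla_\tau y)\xi\,dA\qquad\text{for every sliding field }\xi. \tag{16}$$

*In particular, if each $g_k$ is almost everywhere a multiple of $\nu(y_k)$, then $g$ is almost everywhere a multiple of $\nu(y)$.*

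*Proof.* The loads are bounded, and hence so is $I(y_k)$. Choose a subsequence and a limit $y$ by Lemma 2.1. Then $y_k\to y$ in $L^2(\Gamma)$, so for fixed $z$ all terms in (6), except possibly $I(y_k)$, converge. Lower semicontinuity of $I$ shows that $y$ is stable.

The choice $z=y$ in the inequality for $y_k$ gives $\limsup I(y_k)\le I(y)$. By Lemma 2.1 we conclude $y_k\to y$ in $H^1$ and $W(\nabla y_k)\to W(\nabla y)$ in $L^1$. Theorem 3.2 i) and (9) yield $\nu(y_k)\rightharpoonup\nu(y)$.

Since $|\Sigma|\le CW$, the tensors $\Sigma(\nabla y_k)$ are equi-integrable. They also converge in measure, and hence in $L^1$, to $\Sigma(\nabla y)$. Applying (15) to $y_k$ and to $y$ proves (16).

If $g_k$ is parallel to $\nu(y_k)$, the left hand side of (16) vanishes. By (G1) it follows that $g$ is orthogonal to the range of $\nabla_\tau y$ almost everywhere. By Theorem 3.2 iii), this range is the plane $\nu(y)^\perp$. □

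## 6 Existence of optimal controls

We return to the design problem, with a given target $y_{\rm ref}\in L^2(\Gamma_o;\mathbb R^3)$. We first take the pressure as the control, and then the implant itself.

### 6.1 Pressure-type controls

Here $\theta=1$ near $\overline{\Gamma_c}$ and $\theta=0$ near $\overline{\Gamma_o}$. To test the stability of a solution of (1), its traction is frozen as a dead load, as a spatial pressure field, or as a sum of both. A fixed parameter $\Lambda\ge0$ bounds the spatial part.

**Definition 6.1.** Let $u:\Gamma_c\to\mathbb R$ be measurable. We call $(y,u)$ a *stable pressure state*, and write $(y,u)\in\mathcal S$, if $y$ is stable for some load $(p,g)$ with

$$p(y)\nu(y)+g=u\,\nu(y)\ \text{ on }\Gamma_c,\qquad g=0\ \text{ on }\Gamma_o, \tag{17}$$

$$\|p\|_{W^{1,\infty}(\mathbb R^3)}\le\Lambda,\qquad\|p(y)\nu(y)\|_{\Gamma_c}\le\Lambda. \tag{18}$$

By Proposition 4.1, every such pair satisfies (1) for the test functions $v=\varphi\circ y$. For $\Lambda=\kappa=0$, the definition requires that $y$ minimizes the energy for a dead load $g$, and that $g$ is normal to the deformed boundary. This is the solution concept of [14], with injectivity and the pressure-type condition added.

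**Theorem 6.2.** *Assume (G1), (G2) and (W1)–(W3), and let $\Lambda,\kappa\ge0$ and $\alpha>0$. Every sequence $(y_k,u_k)\in\mathcal S$ with bounded tractions $u_k\nu(y_k)$ in $L^2(\Gamma_c)$ has a subsequence such that, for some $(y,u)\in\mathcal S$,*

$$y_k\to y\ \text{ in }H^1(\Omega),\qquad u_k\nu(y_k)\rightharpoonup u\,\nu(y)\ \text{ in }L^2(\Gamma_c).$$

*The functional (2) attains its minimum on $\mathcal S$.*

*Proof.* Let $(p_k,g_k)$ be corresponding loads. By (17) and (18), $g_k$ is bounded in $L^2(\Gamma)$. For a subsequence we thus have $g_k\rightharpoonup g$, and $p_k\to p$ uniformly with $\|p\|_{W^{1,\infty}}\le\Lambda$.

Each $g_k$ is a multiple of $\nu(y_k)$ and vanishes on $\Gamma_o$. By Theorem 5.1, a further subsequence of $y_k$ converges in $H^1$ to a state $y$ that is stable for $(p,g)$. Moreover, $g=\gamma\,\nu(y)$ with a measurable function $\gamma$ that vanishes on $\Gamma_o$.

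The functions $p_k(y_k)$ are uniformly bounded and converge to $p(y)$ in $L^2(\Gamma_c)$. Hence $p_k(y_k)\nu(y_k)\rightharpoonup p(y)\nu(y)$ in $L^2(\Gamma_c)$, and (18) holds in the limit. With $u:=p(y)+\gamma$ we obtain (17) and the asserted convergence.

The set $\mathcal S$ is nonempty, since it contains $(y,0)$ for every minimizer $y$ of $I$. Along a minimizing sequence of (2) the tractions are bounded. For the subsequence found above, the first term of (2) converges, and the second is weakly lower semicontinuous. □

**Remark 6.3.** We do not assert that $u_k$ converges to $u$. If, however, the controls are restricted to a compact set $U\subset L^2(\Gamma_c)$ with $0\in U$, then a subsequence has a strong limit. This limit equals $u$, because $\nu(y_k)\rightharpoonup\nu(y)\neq0$. So the functional of [15], with Tikhonov term $\frac\alpha2\|u\|^2_{\Gamma_c}$, attains its minimum on $\{(y,u)\in\mathcal S:u\in U,\ \|u\nu(y)\|_{\Gamma_c}\le M\}$ for every $M\ge0$.

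Next we verify that $\mathcal S$ contains states for pressure fields of any size, as well as all solutions of (1) with small displacement gradient. The second statement is a uniqueness argument of a known type, cf. [20].

**Proposition 6.4.** i) *For every Lipschitz field $p$ supported in $D$ and all sufficiently large $\Lambda$, each minimizer $y$ of $E_{p,0}$ satisfies $(y,p(y))\in\mathcal S$.*

ii) *Let $W$ be given by (3) with a stress free reference configuration, i.e., $e=2a+4b+2c$. There is $\delta>0$ with the following property. If $y=\mathrm{id}$ on $\Gamma_d$, $\|\nabla y-\mathrm{Id}\|_\infty\le\delta$, and (1) holds with $u\in L^2(\Gamma_c)$ for all $v\in H^1$ vanishing on $\Gamma_d$, then $(y,u)\in\mathcal S$ for all $\Lambda,\kappa\ge0$.*

*Proof.* Part i) follows from Theorem 3.2 i). For ii), let $\lambda_i$ be the singular values of $F$, and set $k(r):=r^2-1-2\log r\ge(r-1)^2$. Then

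$$W(F)-W(\mathrm{Id})=a\sum_ik(\lambda_i)+b\sum_{i<j}k(\lambda_i\lambda_j)+c\,k(\det F)\ge a\operatorname{dist}^2(F,SO(3)).$$

For $|F-\mathrm{Id}|\le\delta\le\frac14$ and all $G$ this implies

$$W(F+G)-W(F)-W'(F):G\ge\frac a2\operatorname{dist}^2(\mathrm{Id}+G,SO(3))-C\delta|G|^2. \tag{19}$$

Indeed, for $|G|\le\frac14$ the left hand side differs from $W(\mathrm{Id}+G)-W(\mathrm{Id})$ by at most $C\delta|G|^2$, by Taylor's formula. For $|G|>\frac14$ we apply the lower bound to $F+G$, and use $|W(F)-W(\mathrm{Id})|+|W'(F)|\le C\delta$.

Geometric rigidity [9] yields $\int_\Omega|\nabla v|^2\le C\int_\Omega\operatorname{dist}^2(\mathrm{Id}+\nabla v,SO(3))$ for all $v\in H^1$ vanishing on $\Gamma_d$, see [6]. For $z\in\mathcal A$ we integrate (19) with $F=\nabla y$ and $G=\nabla(z-y)$, and use (1). For small $\delta$ we get $E_{0,g}(z)\ge E_{0,g}(y)$, where $g:=u\nu(y)$ on $\Gamma_c$ and $g:=0$ on $\Gamma_o$. Finally, $y-\mathrm{id}$ has Lipschitz constant at most $C\delta<1$, so $y$ is injective and belongs to $\mathcal A$. □

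### 6.2 Implants of prescribed strength

Now let $\theta\equiv1$ and $\kappa=0$, so that $V_p(z)=\int_{z(\Omega)}p$. An implant is a measurable subset $K$ of the design region $D$. It acts on any part of $\Gamma$ that touches it.

Suppose that indenting the implant costs the energy $\Lambda$ per unit volume. We call $(K,y)$, with $y\in\mathcal A$, an *admissible design* if no indentation occurs:

$$|y(\Omega)\cap K|=0,\qquad I(y)\le I(z)+\Lambda\,|z(\Omega)\cap K|\quad\forall z\in\mathcal A. \tag{20}$$

In particular, $y$ is then a global solution of the frictionless contact problem with the rigid obstacle $K$.

**Theorem 6.5.** *Assume (G1), (G2) and (W1)–(W3), and let $\Lambda\ge0$.*

i) *A deformation $y$ belongs to an admissible design if and only if it minimizes $E_{p,0}$ for some $p\in L^\infty(D)$ with $-\Lambda\le p\le0$. In this case one can take $K=D\setminus y(\Omega)$.*

ii) *Every admissible design has a contact pressure $u\in L^\infty(\Gamma)$. It satisfies $-\Lambda\le u\le0$, vanishes where $y(x)\notin\overline K$, and for all $\varphi$ as in Proposition 4.1*
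$$\int_\Omega W'(\nabla y)\nabla y^T:\nabla\varphi(y)\,dx=\int_\Gamma u\,\nu(y)\cdot\varphi(y)\,dA .$$

iii) *There is an admissible design that minimizes $\|y-y_{\rm ref}\|_{L^2(\Gamma_o)}$.*

*Proof.* i) If (20) holds, take $p=-\Lambda\chi_K$. Conversely, let $y$ minimize $E_{p,0}$ with $-\Lambda\le p\le0$, and set $K:=D\setminus y(\Omega)$. Then for all $z\in\mathcal A$

$$I(y)-I(z)\le\int_{z(\Omega)}|p|-\int_{y(\Omega)}|p|\le\int_{z(\Omega)\setminus y(\Omega)}|p|\le\Lambda\,|z(\Omega)\cap K| .$$

ii) Apply Proposition 4.1 with $p=-\Lambda\chi_K$ and $g=0$, and set $u:=q$.

iii) Admissible designs exist by i). For a minimizing sequence $(K_k,y_k)$, a subsequence of $-\Lambda\chi_{K_k}$ converges weakly-$*$ to some $p$ with $-\Lambda\le p\le0$. By Theorem 5.1, a further subsequence of $y_k$ converges in $H^1$ to a minimizer $y$ of $E_{p,0}$. By i), the pair $(D\setminus y(\Omega),y)$ is admissible, and it attains the infimum. □

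The constraint $\operatorname{dist}(y(x),D)\ge r>0$ for almost all $x\in\Gamma_o$ is closed under $H^1$ convergence. It can therefore be added in iii), whenever some admissible design satisfies it. By ii), the observation boundary is then traction free.

## 7 Conclusion

For materials and domains as in Section 2, stable states have a deformed boundary of finite area, with a normal at almost every point of $\Gamma$. Pressure-type boundary conditions are therefore meaningful without second gradient terms or assumed smoothness. The energy-momentum tensor shows that they persist under weak convergence of the tractions. Optimal pressure controls for the functional (2), and optimal implants of prescribed strength, then follow by the direct method.

Several questions remain. For the Tikhonov term $\|u\|^2_{L^2}$ on all of $L^2(\Gamma_c)$ our argument gives no lower semicontinuity, since $u^2=|t|^2/|\nu|^2$ is not convex in the traction $t$ and the normal $\nu$. We also do not know whether a sign constraint on $u$ is preserved in Theorem 6.2, as it is in Theorem 6.5. Finally, solvability of (1) for a prescribed $u$ and rigorous optimality conditions are not addressed here.
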